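\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{The}{Theorem}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Lem}[The]{Lemma}
\numberwithin{equation}{section} \numberwithin{The}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{Dominance between survival functions: Sharp error bounds and a finite-sample test for right-censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belzunce, Mart\'{\i}nez-Riquelme and Valenciano test dominance between two survival functions with the largest difference of their Kaplan--Meier estimators. They bound the limit of its null tail probability by the tail of a Gaussian supremum. We prove that this bound holds for all sample sizes $n$ and $m$ up to an error $C/\sqrt N$, where $N=nm/(n+m)$. For equal survival functions the approximation is two-sided and its order is optimal, without the logarithm that strong approximations produce. The same rate holds with an estimated critical value. We also construct an explicit test whose level is guaranteed for all sample sizes and all survival and censoring distributions. It attains its level asymptotically even when the survival functions only touch, a case in which the original test is conservative.
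\end{abstract}

\section{Introduction}

When two treatments are compared, a natural question is whether one of them gives at least as good a chance of survival at every time. If $S_1$ and $S_2$ are the two survival functions, this is the dominance hypothesis $S_1\le S_2$. In practice it has to be examined with a limited number of patients, under censoring that is unknown and may differ between the groups. It is therefore important to know how far the real level of a test can be from the nominal one.

For uncensored data, Barrett and Donald \cite{BD} study Kolmogorov--Smirnov tests of dominance. Linton, Song and Whang \cite{LSW} make dominance tests less conservative by estimating the contact set, on which the two curves agree. Bugni, Canay and Kim \cite{BCK} prove that the permutation test is valid in finite samples. For censored data, de Roos and Jacobs \cite{RJ} give finite-sample tests of a different null hypothesis, the equality of the hazards. The inequality of Bitouz\'e, Laurent and Massart \cite{BLM} for the Kaplan--Meier estimator also holds in finite samples, but does not give the asymptotically correct critical value.

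Belzunce, Mart\'{\i}nez-Riquelme and Valenciano \cite{BMV} treat dominance under censoring. Their statistic $\Delta_{n,m}$ is the normalized supremum of the difference of the Kaplan--Meier estimators, and their Theorem 2.1 states that, under dominance,
\[
\lim_{n,m\to\infty}P(\Delta_{n,m}>\delta)\le P(\sup G>\delta)
\]
for a certain Gaussian process $G$. The theorem concerns fixed distributions, gives no rate, and treats the covariance of $G$ as known.

The best rate we know how to obtain from earlier work is $\log N/\sqrt N$, where $N=nm/(n+m)$. It comes from the strong approximations of Burke, Cs\"org\H{o} and Horv\'ath \cite{BCH} and of Major and Rejt\H{o} \cite{MR}. A uniform coupling of paths cannot avoid the logarithm, even without censoring \cite{CsR}. The rate $1/\sqrt N$ is known for the Kaplan--Meier estimator at a single time \cite{CR}. It is also known for boundary crossings by sums of independent, identically distributed variables, through the work of Nagaev \cite{Nag} and Sakhanenko \cite{Sak}.

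This work strengthens the theorem of \cite{BMV} in two ways.
\begin{enumerate}
\item For all $n$, $m$ and $\delta$ we prove that
\[
P(\Delta_{n,m}>\delta)\le P(\sup G>\delta)+C/\sqrt N .
\]
The constant is uniform over a class of distributions that need not have densities. When $S_1=S_2$ the bound is two-sided and of optimal order. We obtain the same rate, uniformly in the level, for a critical value computed from Greenwood's formula.
\item We give an explicit, nonrandomized version of the test whose level is at most $\alpha$ for all sample sizes and all distributions, with ties and an infinite horizon allowed. In the setting of \cite{BMV}, its critical value converges to the quantile of the true null limit of $\Delta_{n,m}$.
\end{enumerate}

Both results use Skorokhod's embedding \cite{Sko}, whose application to boundary crossing is classical, and the martingale structure of the Kaplan--Meier estimator \cite{Gill}. We embed the two samples in a single Brownian motion. The logarithm is removed by showing that, after a change of measure, an unusually large embedding error only adds a bounded drift to this motion.

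Section 2 contains the error bounds, and Section 3 the test with guaranteed level. Section 4 explains how to compute the critical values. Section 5 discusses the scope and the limitations of the results.

\section{Comparing survival functions. The case of finite samples}

We observe two independent samples of sizes $n_1=n$ and $n_2=m$. Subjects are independent. Each subject of group $j$ has a death time with survival function $S_j$ and an independent censoring time with survival function $H_j$, both with values in $(0,\infty]$. We see the smaller time and whether it is a death; a tie counts as a death.

Let $R_j(t)$ be the number of observed times in group $j$ that exceed $t$, and $d_j(t)$ the number of deaths observed at $t$. The Kaplan--Meier estimator is
\[
\hat S_j(t)=\prod_{s\le t,\ d_j(s)>0}\Big(1-\frac{d_j(s)}{R_j(s-)}\Big).
\]
Let $\hat H_j$ be the product-limit estimator of $H_j$, with deaths removed before simultaneous censorings, so that $R_j=n_j\hat S_j\hat H_j$. We write
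\[
R=\min(R_1,R_2),\qquad y=\min_j n_jS_jH_j,\qquad Z_j=\hat S_j/S_j .
\]

For a fixed $\tau\in(0,\infty]$, the null hypothesis and the statistic of \cite{BMV} are
\[
H_0:\ S_1\le S_2\text{ on }(0,\tau),\qquad
\Delta_{n,m}=\sqrt N\sup_{0\le t<\tau}\{\hat S_1(t)-\hat S_2(t)\}.
\]
The variance functions and their Greenwood estimators are
\[
V_j(t)=\frac N{n_j}\int_{(0,t]}\frac{d(1/S_j)(s)}{H_j(s-)},\qquad
\hat V_j(t)=N\sum_{s\le t}\frac{d_j(s)}{R_j(s-)\{R_j(s-)-d_j(s)\}},
\]
where terms with a zero denominator are omitted. As long as $R_j(t)>0$, $\hat V_j(t)$ is the result of putting $\hat S_j$ and $\hat H_j$ in the formula for $V_j(t)$. Set $V=V_1+V_2$ and $\hat V=\hat V_1+\hat V_2$. With independent standard Brownian motions $W_1,W_2$, let
\[
G(t)=S_1(t)W_1(V_1(t))+S_2(t)W_2(V_2(t)).
\]
This is the Gaussian process of \cite{BMV}, with $\lambda=n/(n+m)$.

The theorems of this section use the following assumptions, for some $\eta\in(0,1/2]$.

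\medskip
A1: $\tau<\infty$, the functions $S_1,S_2$ are continuous, $S_1(\tau)\le1-\eta$, and $S_j(\tau)H_j(\tau-)\ge\eta$ for $j=1,2$.

\medskip
A2: $\eta\le n/(n+m)\le1-\eta$.

\medskip
These are quantitative forms of the assumptions in \cite{BMV}, including those of the Breslow--Crowley theorem \cite{BC} used there. The excluded case $S_1(\tau)=1$ is trivial under $H_0$.

The letter $C$ denotes constants that depend only on $\eta$ and may change from line to line. We write $f^*(v)=\max_{[0,v]}f$, and $W$ is a standard Brownian motion independent of the data. The $p$-quantile of a variable is the smallest point at which its distribution function is at least $p$. We will use the following fact \cite[Section 11]{DLS}.

\medskip
(F) If a continuous centred Gaussian process on a compact set vanishes at one point but not identically, then the distribution function of its maximum is continuous and strictly increasing on $(0,\infty)$.

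\medskip
It is convenient to work in discrete time. Take an increasing sequence of finite subsets of $(0,\tau)$ with dense union. Round each death and censoring time up to the grid, or to $\infty$ if this is impossible. We call the result a \emph{grid model}. We count $0$ as a grid point and denote the predecessor of a grid point $t$ by $t'$.

Rounding does not change $S_j$ or $H_j$ at grid points, so it preserves $H_0$. For every outcome, a fine enough grid preserves the order and the ties of all times below $\tau$. All statistics and critical values in this paper depend only on that pattern. By dominated convergence, it suffices to prove our probability bounds for all sufficiently fine grids.

We need two lemmas. The first is the embedding, and it does not use A1, A2 or $H_0$.

\begin{Lem}\label{embed}
In a grid model, the data can be constructed on a filtered space carrying a planar Brownian motion $(B,B')$ and nondecreasing stopping times $\sigma(t)$, with the following property. Let $x\ge1$, $r\ge144x$ and $\eps=3\sqrt{x/r}$. There is an event $E(r,x)$ on which, for all grid points $t$ with $y(t)\ge r$:
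\begin{enumerate}
\item[(i)] $B(\sigma(t))=\sqrt N\{Z_1(t)-Z_2(t)\}$, $|Z_j(t)-1|\le\eps$, and $(1-\eps)^2\le R(t)/y(t)\le(1+\eps)^2$;
\item[(ii)] $\sigma(t)\le4N/r$, $|\sigma(t)-V(t)|\le7N\eps/r$, and $|\hat V(t)-V(t)|\le9N\eps/r$;
\item[(iii)] if at most one death occurs at $t>0$ and $1-S_j(t)/S_j(t')\le1/(n+m)$ for $j=1,2$, then $|B(v)-B(\sigma(t'))|\le4\sqrt N/r$ for $\sigma(t')\le v\le\sigma(t)$.
\end{enumerate}
Moreover, there are probability measures $Q_1,\dots,Q_{10}$, equivalent to $P$, such that
\begin{equation}\label{tilt}
P(A\setminus E(r,x))\le e^{-x}\sum_{l=1}^{10}Q_l(A)\quad\text{for every event }A .
\end{equation}
Under each $Q_l$, $(B,B')$ is a Brownian motion with an adapted drift of norm at most $\sqrt{xr/N}$.
\end{Lem}

\begin{proof}
By Brownian scaling we may replace the factor $N$ by $1$ everywhere, also in $V$ and $\hat V$. Note that $\eps\le1/4$.

\emph{Construction.} Put $\sigma(0)=0$ and visit the grid points in order. At $t$, for group $j$, let
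\[
q=1-\frac{S_j(t)}{S_j(t')},\quad h=\frac1{n_jS_j(t)\hat H_j(t')},\quad
q'=1-\frac{H_j(t)}{H_j(t')},\quad h'=\frac1{n_j\hat S_j(t)H_j(t)}.
\]
For each of the $R_j(t')$ subjects at risk in turn, run $B$ (if $j=1$) or $-B$ (if $j=2$) until its increment leaves $(-(1-q)h,qh)$. Call this a \emph{step}. The subject dies if the exit is on the left, which has probability $q$. Let $\sigma(t)$ be the time at which all steps at $t$ have ended.

Each survivor is then censored with probability $q'$ by the toss of a coin, which takes no Brownian time. Once $y(t)=0$, coins also decide the deaths. The filtration is generated by $B$, an independent $B'$, and the coins already tossed. The data have the required law.

Put $K_j=\hat H_j/H_j$. Let $\xi_i$ and $\xi_i'$ be the death and censoring indicators at $t$. While the risk sets are nonempty,
\[
Z_j(t)-Z_j(t')=h\sum_i(q-\xi_i),\qquad K_j(t)-K_j(t')=h'\sum_i(q'-\xi_i').
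\]
We update $K_j$ after each coin, and let $Z_j$ follow $\pm B$ during the steps of group $j$. Then $B=Z_1-Z_2$. The conditional variances of the terms in the two sums add up, respectively, to
\begin{equation}\label{vars}
\frac{Z_j(t')}{K_j(t')}\{V_j(t)-V_j(t')\},\qquad
\frac{K_j(t')}{Z_j(t)}\,\frac{1/H_j(t)-1/H_j(t')}{n_jS_j(t)} .
\end{equation}

One more martingale controls the clock. During a step, let $\omega$ be the current increment of $B$ and $(-a,b)$ its exit interval. Thus $a+b=h$, and $ab$ is the variance of the step. Let $\Sigma(v)$ be the sum of $ab$ over the steps begun so far, and put
\[
L(v)=v+(b-\omega)(a+\omega)-\Sigma(v).
\]
This process is continuous, and It\^o's formula gives $dL=(b-a-2\omega)\,dB$, where $|b-a-2\omega|\le h$. Also $L(v)\ge v-\Sigma(v)$, with equality at the end of each step.

\emph{The event.} Let $v_0=4/r$. Freeze all these processes as soon as one of three things happens: the last grid point with $y\ge r$ is completed; some $Z_j$ or $K_j$ is at distance at least $\eps$ from $1$; or the Brownian time reaches $v_0$.

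Before freezing, $h,h'\le4/(3r)$. Summed over the grid points reached, each expression in \eqref{vars} is at most $(1+\eps)/((1-\eps)r)\le5/(3r)$. Let $E(r,x)$ be the event that the five frozen martingales
\[
Z_1-1,\quad Z_2-1,\quad 3rL/4,\quad K_1-1,\quad K_2-1
\]
stay in $(-\eps,\eps)$. On this event the second cause of freezing is excluded. So is the third, which would give $L(v_0)\ge4/r-10/(3r)>4\eps/(3r)$. Since $R_j=n_jS_jH_jZ_jK_j$, we obtain (i) and $\sigma(t)\le v_0$.

By \eqref{vars} and $V(t)\le2/r$,
\[
|\sigma(t)-V(t)|\le\frac{4\eps}{3r}+\frac{2\eps}{1-\eps}\cdot\frac2r\le\frac{7\eps}r .
\]
For Greenwood's estimator, let $w(s)=1/(n_jH_j(s-))$ and $\hat w(s)=1/(n_j\hat H_j(s-))$. Then
\[
\hat V_j(t)-V_j(t)=\int_{(0,t]}(\hat w-w)\,d(1/\hat S_j)+\int_{(0,t]}w\,d(1/\hat S_j-1/S_j).
\]
The function $w$ is nondecreasing and $w(t)/S_j(t)\le1/r$. Hence the first term is at most $\eps/((1-\eps)^2r)$ in absolute value. Summation by parts bounds the second by $2\eps/((1-\eps)r)$. The total for the two groups is at most $80\eps/(9r)$, which proves (ii).

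In (iii), the steps of the survivors together move $B$ by at most $4/(3r)$. The same bound holds for the death and for the step in progress.

\emph{The measures.} Let $Y$ be one of the five martingales or its negative, stopped when it reaches $[\eps,\infty)$, and let $\theta=\eps/v_0$. For the six continuous choices, $Y=\int\phi\,dB$ with $|\phi|\le1$ and $\phi=0$ after $v_0$. We use the density $\exp(\theta Y_\infty-\theta^2\langle Y\rangle_\infty/2)$. By Girsanov's theorem it gives $B$ a drift bounded by $\theta\le\sqrt{xr}$, and gives $B'$ none.

For the other four choices, let $\gamma_i$ be the increments of $Y$, and use the density
\[
\prod_i\frac{e^{\theta\gamma_i}}{E(e^{\theta\gamma_i}\mid\text{past})}.
\]
This only changes the probabilities of the coins, in a way that depends on the past, so $(B,B')$ remains a Brownian motion. As $|\theta\gamma_i|\le1$, each denominator is at most $\exp\{\theta^2\operatorname{Var}(\gamma_i\mid\text{past})\}$. These variances add up to at most $5/(3r)\le v_0/2$.

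In all ten cases, if $Y$ reaches $[\eps,\infty)$ then the density is at least $\exp(\theta\eps-\theta^2v_0/2)=e^{9x/8}$. This proves \eqref{tilt}.
\end{proof}

The second lemma says that a bounded drift cannot concentrate the maximum of a Brownian motion near a given value.

\begin{Lem}\label{anti}
Let $X(v)=\int_0^v\mu(s)\,ds+M(v)$, where $\mu$ is progressively measurable, $|\mu|\le b$ and $b\ge1$. Suppose that $M$ is a continuous martingale from $0$ whose quadratic variation is deterministic, with density in $[\eta^2,1]$. If $T\in[\eta^2,1/\eta]$ and $0<u\le T/2$, then for every $\delta$,
\[
P\big(X^*(T+u)\ge\delta-u,\ X^*(T-u)\le\delta+u\big)\le Cb^2u .
\]
\end{Lem}

\begin{proof}
A deterministic time change makes $M$ a Brownian motion. It sends $T-u$ and $T+u$ to times $T_1\in[\eta^4/2,1/\eta]$ and $T_2\le T_1+2u$. After multiplying $b$ by a constant, we may assume that the new drift is bounded by $b$ and that $b^{-2}\le T_1/2$. Let $\zeta$ be the first time at which $X\ge\delta-u$. We claim that
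\begin{equation}\label{passage}
P(a<\zeta\le a+w)\le Cb^2w\qquad(a\ge b^{-2},\ w>0).
\end{equation}

Condition on the past at time $a-b^{-2}$ and rescale. It is then enough to treat $a=b=1$ and $w\le1$, when the distance $D(v)$ from $X(v)$ to the level starts at an arbitrary $z>0$. Let $\varphi_s$ be the $N(0,s)$ density and $\Phi$ the standard normal distribution function.

By Girsanov's theorem, $D$ is a Brownian motion on $[0,2]$ under a measure $P_0$ for which $E_0(dP/dP_0)^4$ is bounded by an absolute constant. Under $P_0$, for $v\in[1/2,2]$, the density of $D(v)$ on $\{\zeta>v\}$ at a point $p>0$ is $\varphi_v(p-z)-\varphi_v(p+z)\le Cp$. H\"older's inequality gives, for these $v$ and all $s>0$,
\begin{equation}\label{holder}
g(v,s):=E\big(e^{-D(v)^2/(4s)};\zeta>v\big)
\le C\Big(\int_0^\infty pe^{-p^2/(3s)}dp\Big)^{3/4}\le Cs^{3/4}.
\end{equation}

Apply It\^o's formula to $2\Phi(D(v)/\sqrt{c-v})-1$, stopped at $\zeta$, and let $v\uparrow c$. Since $P(\zeta=c)=0$, we get for $c\in[1,2]$
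\[
P(\zeta>c)=2\Phi(z/\sqrt c)-1-2\int_0^cE\big(\mu(v)\varphi_{c-v}(D(v));\zeta>v\big)\,dv .
\]
Subtract the identities for $c=1$ and $c=1+w$. The leading terms differ by at most $Cw$, uniformly in $z$. Moreover $\varphi_s(p)+s|\partial_s\varphi_s(p)|\le Cs^{-1/2}e^{-p^2/(4s)}$. Hence $P(1<\zeta\le1+w)$ is at most
\[
Cw+C\int_0^1\!\!\int_{1-v}^{1+w-v}\frac{g(v,s)}{s^{3/2}}\,ds\,dv+C\int_0^w\frac{g(1+w-s,s)}{s^{1/2}}\,ds .
\]
Use $g\le1$ for $v<1/2$, and \eqref{holder} otherwise. The sum is at most $Cw+Cw\int_{1/2}^1(1-v)^{-3/4}dv+Cw^{5/4}$, which proves \eqref{passage}.

On the event in the statement, either $T_1<\zeta\le T_2$, or $\zeta\le T_1$ and $X$ stays below $X(\zeta)+2u$ on $[\zeta,T_1]$. The first case has probability at most $Cb^2u$. Given the past at $\zeta$, and with $l=T_1-\zeta$, the second has probability at most
\begin{align*}
P\Big(\max_{s\le l}\{W(s)-bs\}\le2u\Big)
&=\Phi\Big(\frac{bl+2u}{\sqrt l}\Big)-e^{-4bu}\Phi\Big(\frac{bl-2u}{\sqrt l}\Big)\\
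&\le4bu+2u/\sqrt l .
\end{align*}
By \eqref{passage}, $\zeta$ has a density bounded by $Cb^2$ on $(T_1/2,T_1]$. Therefore $E((T_1-\zeta)^{-1/2};\zeta\le T_1)\le Cb^2$, and the result follows.
\end{proof}

We can now prove the finite-sample form of the Gaussian bound.

\begin{The}\label{main}
Assume A1, A2 and $H_0$. There is a constant $C$, depending only on $\eta$, such that for all $n$, $m$ and $\delta$,
\begin{equation}\label{upper}
P(\Delta_{n,m}>\delta)\le P\Big(\max_{[0,\tau]}G>\delta\Big)+\frac C{\sqrt N}.
\end{equation}
If $S_1=S_2$ on $[0,\tau]$, then
\begin{equation}\label{both}
\sup_\delta\Big|P(\Delta_{n,m}>\delta)-P\Big(\max_{[0,\tau]}G>\delta\Big)\Big|\le\frac C{\sqrt N}.
\end{equation}
\end{The}

\begin{proof}
By enlarging $C$, we may assume that $N$ exceeds any given function of $\eta$. In this proof $V$ refers to the original distributions. It is continuous, and $T:=V(\tau)\in[\eta^2,1/\eta]$. Every sufficiently fine grid has the following properties:
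\begin{itemize}
\item $V$ increases by at most $N^{-1/2}$ between consecutive grid points, and between the last one and $\tau$;
\item at grid points, $V$ is within $N^{-1/2}$ of the variance function of the grid model, which is a Riemann--Stieltjes sum for it;
\item $1-S_j(t)/S_j(t')\le1/(n+m)$ at all positive grid points;
\item the event $J$ that two deaths share a grid point has probability at most $1/N$.
\end{itemize}
Fix such a grid and apply Lemma \ref{embed} with $r=\eta N$. All grid points satisfy $y(t)\ge r$.

\emph{Step 1: a copy of $G$.} Since $|dS_j|\le dV/\eta$, we can write $S_j=s_j\circ V$ on $[0,\tau]$, where $s_j$ is nonincreasing, $(1/\eta)$-Lipschitz and takes values in $[\eta,1]$. Likewise $V_j(t)=\int_0^{V(t)}a_j(v)\,dv$, with $a_j\ge0$ and $a_1+a_2=1$. Beyond $T$, keep $s_j$ constant and put $a_1=1$. Define
\[
dM_1=a_1\,dB+\sqrt{a_1a_2}\,dB',\qquad dM_2=a_2\,dB-\sqrt{a_1a_2}\,dB',
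\]
with $M_j(0)=0$. These are independent Gaussian martingales, with $M_1+M_2=B$ and $d\langle M_j\rangle=a_j\,dv$. Put $\Gamma=s_1M_1+s_2M_2$. Then $\Gamma\circ V$ has the law of $G$, so $\Gamma^*(T)$ has the law of $\max G$.

\emph{Step 2: removing the logarithm.} Let $v_1=4/\eta$ and $k_N=\lceil\log N\rceil$. For $1\le k\le k_N$ put
\[
E_k=E(r,k)\cap\Big\{\max_j\max_{[0,v_1]}|M_j|<\sqrt{2kv_1}\Big\}.
\]
Treat the four martingales $\pm M_j$ as we treated the continuous martingales in Lemma \ref{embed}, with $\theta=\sqrt{2k/v_1}$. Together with \eqref{tilt}, this gives
\begin{equation}\label{tilt2}
P(A\setminus E_k)\le e^{-k}\sum_{l=1}^{14}Q_{k,l}(A)\quad\text{for every event }A,
\end{equation}
where $(B,B')$ has a drift of norm at most $\sqrt k$ under each $Q_{k,l}$. This also holds for $k=0$ if we put $E_0=\emptyset$ and $Q_{0,l}=P$.

Let $u_k=C_0k/\sqrt N$, where $C_0$ is a large constant depending only on $\eta$, and let
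\[
A_k=\{\Gamma^*(T+u_k)\ge\delta-u_k,\ \Gamma^*(T-u_k)\le\delta+u_k\}.
\]
As $N$ is large, $u_k\le T/2$. We claim that, for any event $F$,
\begin{equation}\label{principle}
F\cap E_k\subset A_k\ \text{ for all }1\le k\le k_N\quad\Longrightarrow\quad P(F)\le C/\sqrt N .
\end{equation}

Indeed, $d\Gamma=(s_1'M_1+s_2'M_2)\,dv+s_1\,dM_1+s_2\,dM_2$. Truncate $M_j$ at $\pm\sqrt{2kv_1}$ in the $dv$ term. On $E_k$ this does not change $\Gamma$ on $[0,v_1]$. Under $Q_{k-1,l}$ the modified process satisfies the conditions of Lemma \ref{anti} with $b=C\sqrt k$. Hence
\[
Q_{k-1,l}(A_k\cap E_k)\le Ck^2/\sqrt N .
\]
Split $F$ according to the smallest $k$ for which $E_k$ occurs. By \eqref{tilt2},
\begin{align*}
P(F)&\le P(E_{k_N}^c)+\sum_{k=1}^{k_N}P\big((A_k\cap E_k)\setminus E_{k-1}\big)\\
&\le\frac{14}N+\frac C{\sqrt N}\sum_{k\ge1}k^2e^{-k},
\end{align*}
which proves \eqref{principle}.

\emph{Step 3: the upper bound.} On $E_k$, at a grid point $t$ and with $v=\sigma(t)$, we have
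\begin{align}
\sqrt N(\hat S_1-\hat S_2)&=S_1B(v)-\sqrt N(S_2-S_1)Z_2\label{decomp}\\
&=S_1M_1(v)+S_2M_2(v)-(S_2-S_1)\{M_2(v)+\sqrt NZ_2\}.\notag
\end{align}
The expression in braces is positive, because $Z_2\ge3/4$ and $|M_2(v)|\le C\sqrt{\log N}$. Under $H_0$ the last term can therefore be dropped. Also $|v-V(t)|\le C\sqrt{k/N}$, so $|S_j(t)-s_j(v)|\le C\sqrt{k/N}$. Since $|M_j(v)|\le C\sqrt k$, we obtain, for $C_0$ large enough,
\begin{equation}\label{pathup}
\Delta_{n,m}\le\Gamma^*(T+u_k)+u_k/2\quad\text{on }E_k .
\end{equation}
Thus \eqref{principle} applies to $F=\{\Delta_{n,m}>\delta\ge\Gamma^*(T)\}$, and \eqref{upper} follows.

\emph{Step 4: the lower bound.} Let $S_1=S_2$, so that $\Gamma=s_1B$, and work on $E_k\setminus J$. Every $v\le T-u_k$ lies in some interval $[\sigma(t'),\sigma(t)]$, and then $|v-V(t')|\le C\sqrt{k/N}$. By Lemma \ref{embed}(iii),
\[
\Gamma(v)\le S_1(t')B(\sigma(t'))+Ck/\sqrt N .
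\]
By \eqref{decomp}, the first term on the right is at most $\Delta_{n,m}$. Hence
\begin{equation}\label{pathlow}
\Delta_{n,m}\ge\Gamma^*(T-u_k)-u_k/2\quad\text{on }E_k\setminus J .
\end{equation}
Applying \eqref{principle} to $F=\{\Delta_{n,m}\le\delta<\Gamma^*(T)\}\setminus J$ completes the proof of \eqref{both}.
\end{proof}

Letting $n,m\to\infty$ in \eqref{upper} recovers Theorem 2.1 of \cite{BMV}. The order in \eqref{both} is the best possible, as we show next.

\begin{Pro}\label{sharp}
Suppose that $n=m$, there is no censoring, and $S_1=S_2$ is continuous with $S_1(\tau)=1/2$. Then the left side of \eqref{both} is at least $c/\sqrt N$ for a constant $c>0$.
\end{Pro}

\begin{proof}
The law of $\max G$ does not depend on $n$. By (F) it has no positive atoms, and it gives $(0,1]$ a mass $p>0$. The statistic takes values in the lattice of span $1/(2\sqrt N)$. Some open interval between consecutive lattice points has mass at least $p/(2\sqrt N+1)$ under the law of $\max G$. On that interval $P(\Delta_{n,m}>\delta)$ is constant, so the left side of \eqref{both} is at least half of this mass.
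\end{proof}

In applications the critical value has to be estimated. Let $\hat c_\alpha$ be the $(1-\alpha)$-quantile, given the data, of
\[
\hat\Xi=\sup_{0\le t<\tau}\hat S_1(t)\,W^*(\hat V(t)).
\]
This quantile and the statistic are computed from the same observations, but their dependence does not affect the rate.

\begin{The}\label{plug}
Assume A1, A2 and $H_0$. For all $n$, $m$ and $\alpha\in(0,1)$,
\[
P(\Delta_{n,m}>\hat c_\alpha)\le\alpha+C/\sqrt N,
\]
where $C$ depends only on $\eta$. If $S_1=S_2$ on $[0,\tau]$, then $|P(\Delta_{n,m}>\hat c_\alpha)-\alpha|\le C/\sqrt N$.
\end{The}

\begin{proof}
Keep the setting of the previous proof, but now take $\Gamma=s_1B=s_1M_1+s_1M_2$. The proof of \eqref{principle} is unchanged, and so is that of \eqref{pathlow} when $S_1=S_2$. The first line of \eqref{decomp} gives \eqref{pathup}, and also $0\le\Delta_{n,m}\le C\sqrt k$ on $E_k$. Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\Gamma^*(T)$. Since $\Gamma^*(T)>0$ almost surely, (F) gives $P(\Gamma^*(T)>c_\alpha)=\alpha$.

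We compare the two quantiles on $E_k$. For some $u=C\sqrt{k/N}\ge N^{-1/2}$, we have $|\hat V-V|\le u$ and $|Z_1-1|\le u$ at all grid points. If $v\le\hat V(t)$, then $v\le T+u$ and $\hat S_1(t)\le(1+Cu)s_1(v)$. Conversely, given $v\le T-2u$, let $t$ be the first grid point with $V(t)\ge v+u$. Then $V(t)\le v+2u$, so $\hat V(t)\ge v$ and $\hat S_1(t)\ge(1-Cu)s_1(v)$. Therefore
\[
(1-Cu)\,(s_1W)^*(T-2u)\le\hat\Xi\le(1+Cu)\,(s_1W)^*(T+u).
\]

By scaling, $(s_1W)^*(\theta T)$ has the law of $\sqrt\theta\max_{v\le T}s_1(\theta v)W(v)$. Moreover $|s_1(\theta v)/s_1(v)-1|\le C|\theta-1|$ for $v\le T$. It follows that, for all $\alpha$,
\[
|\hat c_\alpha/c_\alpha-1|\le C\sqrt{k/N}\quad\text{on }E_k .
\]
Recall that $\Delta_{n,m}\le C\sqrt k$ there, and enlarge $C_0$ if necessary. Then, on $E_k$, the inequality $\Delta_{n,m}>\hat c_\alpha$ implies $\Delta_{n,m}\ge c_\alpha-u_k/2$, and $\Delta_{n,m}\le\hat c_\alpha$ implies $\Delta_{n,m}\le c_\alpha+u_k/2$.

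By \eqref{pathup}, we can apply \eqref{principle} with $\delta=c_\alpha$ to $\{\Delta_{n,m}>\hat c_\alpha,\ \Gamma^*(T)\le c_\alpha\}$. When $S_1=S_2$, \eqref{pathlow} lets us apply it also to $\{\Delta_{n,m}\le\hat c_\alpha,\ \Gamma^*(T)>c_\alpha\}\setminus J$. Both assertions follow.
\end{proof}

\section{A test with guaranteed level. The case of arbitrary distributions}

Some assumption like A1 is needed in Theorem \ref{plug}. To see this, let $n=m$ and $\tau=2$, and let $S_1=S_2$ be continuous with $S_1(1)=1$ and $S_1(2)=1-n^{-1/2}$. Leave group 2 uncensored. Censor each subject of group 1 at time $1$ with probability $1-n^{-3/4}$, and otherwise never. With probability tending to one, group 1 shows no death before $\tau$ and group 2 shows $d\sim\sqrt n$ deaths. Then $\Delta_{n,m}/\hat V(\tau-)^{1/2}\sim\sqrt d$, so the rejection probability tends to one although $H_0$ holds.

We now modify the test so that its level is guaranteed without A1 or A2. A small part of the level is spent on confidence bounds for the unknown quantities, an idea of Berger and Boos \cite{BB}; see also \cite{RSW}. As in \cite{LSW}, we estimate the contact set. The general method of \cite{BB} would maximize a finite-sample probability over four unknown distributions. Lemma \ref{embed} replaces that maximization by a single Brownian probability.

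Fix $\alpha\in(0,1)$ and put
\[
\beta=\frac\alpha{n+m},\qquad x=\log\frac{11\log_2(n+m)}\beta,\qquad \hat\eps(t)=6\sqrt{\frac x{R(t)}} .
\]
We restrict the statistic to times with enough subjects at risk, and estimate the contact set, as follows:
\begin{align*}
\Delta^\circ_{n,m}&=\sqrt N\sup\{\hat S_1(t)-\hat S_2(t):\ 0\le t<\tau,\ R(t)\ge162x\},\\
\hat\cC&=\{t\in[0,\tau):\ R(t)\ge81x,\ \hat S_2(t)\le(1+8\hat\eps(t))\hat S_1(t)\}.
\end{align*}
An empty supremum is $0$. Let
\[
\hat I(t)=\Big\{v\ge0:\ |v-\hat V(t)|\le\frac{50N\hat\eps(t)}{R(t)}\Big\},
\]
and, for a continuous function $f$ with positive part $f^+$, let
\[
\hat\Theta(f)=\sup_{t\in\hat\cC}\ \sup_{v\in\hat I(t)}(1+2\hat\eps(t))\,\hat S_1(t)\,f^+(v).
\]
The critical value $\hat c^\circ_\alpha$ is the $(1-\alpha+\beta)$-quantile of $\hat\Theta(W)$ given the data. We reject $H_0$ when $\Delta^\circ_{n,m}>\hat c^\circ_\alpha$.

\begin{The}\label{exact}
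For all $n,m\ge1$, all $\tau\in(0,\infty]$, all censoring distributions, and all survival functions satisfying $H_0$, continuous or not,
\[
P(\Delta^\circ_{n,m}>\hat c^\circ_\alpha)\le\alpha .
\]
\end{The}

\begin{proof}
It suffices to consider a grid model, and $t$ denotes a grid point. Consider the levels $r=144x\,2^l\le\min(n,m)$, with $l=0,1,\dots$. There are at most $\log_2(n+m)$ of them. Let $E$ be the event that $E(r,x)$ occurs for all these levels and that $R(t)<162x$ whenever $y(t)<144x$.

At the first point with $y(t)<144x$, if there is one, some $R_j(t)$ is binomial with mean below $144x$. By Bernstein's inequality it reaches $162x$ with probability at most $\exp\{-(18x)^2/(300x)\}\le e^{-x}$. Since $R$ is nonincreasing, this and \eqref{tilt} give
\[
P(E^c)\le\{10\log_2(n+m)+1\}e^{-x}\le\beta .
\]

When $y(t)\ge144x$, let $r_t$ be the largest level not exceeding $y(t)$, and put $\eps_t=3\sqrt{x/r_t}\le1/4$. Define the deterministic objects
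\begin{gather*}
\cC_0=\Big\{t:\ y(t)\ge144x,\ S_2(t)\le\frac{1+\eps_t}{1-\eps_t}S_1(t)\Big\},\\
I(t)=\{v\ge0:\ |v-V(t)|\le7N\eps_t/r_t\},\\
\Theta(f)=\sup_{t\in\cC_0}\ \sup_{v\in I(t)}S_1(t)f^+(v).
\end{gather*}
Let $c$ be the $(1-\alpha+\beta)$-quantile of $\Theta(W)$. We show that, on $E$,
\begin{equation}\label{sandwich}
\Delta^\circ_{n,m}\le\Theta(B)\qquad\text{and}\qquad c\le\hat c^\circ_\alpha .
\end{equation}

For the first inequality, suppose that $\Delta^\circ_{n,m}$ is positive and attained at $t$. Then $y(t)\ge144x$ and $S_1(t)Z_1(t)>S_2(t)Z_2(t)$. By Lemma \ref{embed}, $t\in\cC_0$ and $\sigma(t)\in I(t)$. Under $H_0$,
\[
\Delta^\circ_{n,m}\le\sqrt NS_1(t)\{Z_1(t)-Z_2(t)\}=S_1(t)B(\sigma(t))\le\Theta(B).
\]

For the second, let $t\in\cC_0$. Lemma \ref{embed}(i) gives
\[
81x\le\tfrac9{16}y(t)\le R(t)\le\tfrac{25}{16}y(t)\le\tfrac{25}8r_t .
\]
Hence $\eps_t\le\hat\eps(t)$ and $16\eps_t/r_t\le50\hat\eps(t)/R(t)$. By Lemma \ref{embed}(ii), $I(t)\subset\hat I(t)$. Furthermore,
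\[
\frac{\hat S_2(t)}{\hat S_1(t)}\le\Big(\frac{1+\eps_t}{1-\eps_t}\Big)^2\le1+8\eps_t,\qquad
S_1(t)\le(1+2\eps_t)\hat S_1(t).
\]
So $t\in\hat\cC$, and $\Theta(f)\le\hat\Theta(f)$ for every $f$. This proves \eqref{sandwich}.

The functional $\Theta$ is deterministic and $B$ is a Brownian motion. The rejection probability is therefore at most $P(E^c)+P(\Theta(B)>c)\le\beta+(\alpha-\beta)$.
\end{proof}

We now turn to the large-sample behaviour of this test. In the next result the distributions are fixed, $n,m\to\infty$, and $n/(n+m)\to\lambda\in(0,1)$. The functions $V_j$ and the process $G$ are taken with the limiting proportions.

\begin{Pro}\label{asym}
\begin{enumerate}
\item[(a)] Assume A1, $H_0$ and $\alpha<1/2$. Suppose that the contact set $\cC=\{t\in[0,\tau]:S_1(t)=S_2(t)\}$ contains a point at which $S_1<1$. Let $c_\cC$ and $c_G$ be the $(1-\alpha)$-quantiles of $\max_\cC G$ and $\max_{[0,\tau]}G$. Then $P(\Delta^\circ_{n,m}=\Delta_{n,m})\to1$, $\hat c^\circ_\alpha\to c_\cC$ in probability, and
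\[
P(\Delta^\circ_{n,m}>\hat c^\circ_\alpha)\to\alpha .
\]
If $\cC\ne[0,\tau]$, then $c_\cC<c_G$ and $\lim P(\Delta_{n,m}>c_G)<\alpha$.
\item[(b)] For arbitrary distributions and $\tau\le\infty$, suppose that $S_1(t)>S_2(t)$ at some $t<\tau$ with $S_j(t)H_j(t)>0$ for $j=1,2$. Then $P(\Delta^\circ_{n,m}>\hat c^\circ_\alpha)\to1$.
\end{enumerate}
\end{Pro}

\begin{proof}
Note that $x\sim\log N$ and $\beta\to0$.

(a) We use the standard results \cite{BC,Gill} that, on $[0,\tau)$, $\sup|\hat S_j-S_j|=O_P(N^{-1/2})$, $\hat V\to V$ uniformly in probability, and $\sqrt N\{\hat S_1-\hat S_2-(S_1-S_2)\}$ converges weakly to $G$. The function $\sqrt N(S_1-S_2)$ is continuous and nonpositive. It vanishes on $\cC$ and tends to $-\infty$ uniformly outside each neighbourhood of $\cC$. Hence $\Delta_{n,m}$ converges in law to $\max_\cC G$.

Since $R(\tau-)$ is of order $N$, the two statistics agree with probability tending to one, and $\hat\eps$ is uniformly of exact order $\sqrt{x/N}$. So, with probability tending to one, we have the following inclusions between subsets of $[0,\tau)$:
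\[
\{S_2-S_1\le N^{-1/2}\}\subset\hat\cC\subset\{S_2-S_1\le N^{-1/4}\}.
\]
Both outer sets converge to $\cC$ in the Hausdorff distance, and the intervals $\hat I(t)$ shrink uniformly to $V(t)$. Hence $\hat\Theta(W)\to\max_\cC S_1W(V)$ in probability; positive parts do not matter because $0\in\cC$.

As $S_1=S_2$ on $\cC$, this limit has the law of $\max_\cC G$. Its mass at $0$ is at most $1/2$, so $c_\cC>0$. By (F), $\hat c^\circ_\alpha\to c_\cC$ in probability and the rejection probability tends to $\alpha$.

Now let $t_1\in[0,\tau]\setminus\cC$. Let $t_0$ be the last contact point before $t_1$, and $t_2$ the first one after it, if there is one. Then $S_1(t_1)<S_1(t_0)$ and $S_2(t_2)<S_2(t_1)$, so $V_1(t_0)<V_1(t_1)$ and $V_2(t_1)<V_2(t_2)$. Given $a>0$, choose a continuous $f_1$ equal to $0$ up to $V_1(t_0)$ and to $a$ from $V_1(t_1)$ on. Choose a continuous $f_2$ equal to $0$ up to $V_2(t_1)$ and, if $t_2$ exists, to $-a$ from $V_2(t_2)$ on.

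The function $S_1f_1(V_1)+S_2f_2(V_2)$ vanishes on $\cC$ and equals $aS_1(t_1)$ at $t_1$. Wiener measure has full support, so a large $a$ shows that
\[
P\Big(\max_\cC G<c_\cC<\max_{[0,\tau]}G\Big)>0 .
\]
Thus $P(\max_{[0,\tau]}G>c_\cC)>\alpha$, which means that $c_G>c_\cC$. By (F), $P(\max_\cC G>c_G)<\alpha$.

(b) On $\hat\cC$ we have $\hat\eps\le2/3$ and $\hat V\le2N/R\le2N/(81x)$. Hence $\hat\Theta(W)\le\frac73W^*(N/x)$, and $\hat c^\circ_\alpha=o(\sqrt N)$. At the given $t$, $R(t)\ge162x$ with probability tending to one, and $\hat S_1(t)-\hat S_2(t)$ has a positive limit in probability. The result follows.
\end{proof}

Convergence in probability is preserved under contiguous alternatives. So, near a null distribution as in (a) with $\cC\ne[0,\tau]$, the new test rejects whenever the test $\Delta_{n,m}>c_G$ of \cite{BMV} does, outside an event of vanishing probability.

\section{Implementation}

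Given the data, both $\hat\Xi$ and $\hat\Theta(W)$ have the form $\sup_v w(v)W^+(v)$. Here $w\ge0$ is a step function with bounded support and $O(n+m)$ pieces. The distribution function at $\delta>0$ is thus the probability that a Brownian motion stays below the step boundary $\delta/w$.

On a piece of length $l$ where the boundary equals $b$, the transition density of the paths that do not cross is
\[
\varphi_l(z'-z)-\varphi_l(2b-z'-z),\qquad z,z'<b .
\]
The probability is obtained by composing these one-dimensional kernels; compare \cite{WP}. No density estimate, bandwidth or time discretization is needed. The grids of Section 2 appear only in the proofs.

\section{Discussion}

The results add three things to the limit theorem of \cite{BMV}.
\begin{enumerate}
\item The Gaussian bound holds at each sample size with a uniform error of order $1/\sqrt N$. For equal survival functions, the order of this approximation cannot be improved.
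\item The same rate holds for a test that can be computed from the data.
\item The level can be guaranteed for all distributions. The test that does so also removes the asymptotic conservativeness of the original one when the curves touch.
\end{enumerate}

They also have limitations.
\begin{enumerate}
\item We have not evaluated the constant in Theorems \ref{main} and \ref{plug}. Proposition \ref{sharp} shows optimality for the two-sided bound \eqref{both}; it says nothing about the sign of the error.
\item The constants of Section 3 are explicit but large. At $\alpha=0.05$ that test cannot reject with fewer than about $2700$ subjects per group, and its corrections become small only for much larger samples. For studies of ordinary size the test of Theorem \ref{plug} is the usable one. We report no simulations.
\item Theorem \ref{plug} uses a fixed horizon and Greenwood's formula. It does not cover the smoothed covariance estimator, or the horizon at the last observation, used in the examples of \cite{BMV}. Theorem \ref{exact} with $\tau=\infty$ does let the risk sets determine the horizon.
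\end{enumerate}

\end{document}
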